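\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\rsep}{r_{\mathrm{sep}}}

\begin{document}

\title{Separation is generically optimal for quantum sources\\
over dephasing multiple access channels\\
with forward classical communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two senders hold the shares of a correlated quantum source and wish to deliver
it over a quantum multiple access channel, preserving its entanglement with a
reference. For classical sources, Cover, El Gamal, and Salehi showed that
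codewords which inherit the correlation of the source can beat separate source
and channel coding. Wilde and Savov extended this result to channels with
quantum outputs and asked for a fully quantum version. We study that problem
with free classical communication from the senders to the receiver and a
sublinear amount of shared entanglement. For every full-rank or separable
source, and every dephasing channel with linearly independent environment
states, we prove that separation is optimal and give a single-letter necessary
and sufficient condition for transmission. We also determine exactly which
mixed sources obey separation on all dephasing channels whose environment can
estimate the distribution of each input letter. For full-rank or separable
sources, and degradable channels whose environment can estimate one sender's
input state, we show that the sum-rate condition of separation is necessary,
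and that it is sufficient when neither conditional entropy of the source is
positive. The converses rest on a new correlation inequality whose constants do
not depend on the number of source copies.
\end{abstract}

Suppose that Alice and Bob hold the systems $A$ and $B$ of many copies of a
mixed state $\rho_{AB}$, with purification $\psi_{ABR}$. A quantum multiple
access channel $\mathcal{N}$ takes their inputs $A'$ and $B'$ to a receiver's
system $C$. Each of them can also send classical messages to the receiver for
free, but they cannot talk to each other. How many copies of the source can
they deliver per channel use? In a \textit{separation} strategy, they use the
channel to establish entanglement with the receiver \cite{YHD08,HOW07}, and
they spend this entanglement on distributed compression by state merging
\cite{HOW07}. The strategy achieves $\ell$ copies per $k$ channel uses if, for
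some pure product input $\phi_{A''A'^{k}}\otimes\chi_{B''B'^{k}}$,
\begin{equation}
\begin{aligned}
\ell\,H(A|B) &\leq I(A''\rangle C^{k}B''),\\
\ell\,H(B|A) &\leq I(B''\rangle C^{k}A''),\\
\ell\,H(AB) &\leq I(A''B''\rangle C^{k}).
\end{aligned}
\label{eq:sep}
\end{equation}
Here $I(F\rangle G)=-H(F|G)$ is the coherent information. The left sides
describe the optimal compression region, and the right sides describe the
quantum capacity region. We write $\rsep$ for the supremum of these ratios
$\ell/k$, and $r^{*}$ for the optimal rate over all codes.

In the classical problem, separation is suboptimal. Cover, El Gamal, and Salehi
(CES) let each codeword depend letter by letter on the source, so that the two
channel inputs become correlated \cite{CES80}. The resulting advantage survives
small perturbations of the source and the channel. Their sufficient condition
is not necessary \cite{D81} and has since been improved \cite{P16}. Exact
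single-letter answers are known only under special assumptions, such as
conditional independence of the sources given a common part \cite{SW73}, or the
absence of interference between the senders (see \cite{GEGP09}). Wilde and
Savov proved the CES theorem for a classical source and a channel with quantum
outputs \cite{WS12}. They closed by asking for its analogue for quantum
sources, which they expected to extend the results of
Refs.~\cite{HOW07,YHD08}.

A quantum source brings a constraint that a classical source does not: the
environment $E$ of the channel must learn nothing about the reference $R$. We
show that, under two mild linear conditions, this constraint prevents the
senders from correlating their input letters at all.

The first condition concerns the source. We call Alice's share
\textit{exposed} if every observable on $A$ that is uncorrelated with $R$ is
also uncorrelated with $B$. That is, for every operator $O$ on $A$,
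\begin{equation}
\Tr_{AB}\{O\psi\}=0\quad\Longrightarrow\quad\Tr_{AR}\{O\psi\}=0.
\label{eq:exposed}
\end{equation}
The definition for Bob is symmetric. Both shares are exposed if $\rho_{AB}$ is
separable. They are also exposed if $\rho_{AB}$ has full rank, however close it
is to a maximally entangled state.

The second condition concerns the channel. Let $\mathcal{N}^{c}$ be the
complementary channel from $A'B'$ to $E$. We say that the environment
\textit{monitors} a measurement $\{\Pi_{x}\}$ on $A'$ if there are Hermitian
operators $G_{x}$ on $E$ with
\begin{equation}
(\mathcal{N}^{c})^{\dagger}(G_{x})=\Pi_{x}\otimes I_{B'}.
\label{eq:monitor}
\end{equation}
This asks only for unbiased estimates of the outcome probabilities, which may
be arbitrarily noisy.

Our most complete results are for \textit{dephasing} channels, by which we mean
channels with an isometric extension
\[
\ket{x}_{A'}\ket{y}_{B'}\longmapsto\ket{x,y}_{C_{0}}\ket{\varphi_{xy}}_{C_{1}E},
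\qquad C=C_{0}C_{1}.
\]
The environment receives $\sigma_{xy}=\Tr_{C_{1}}\{\varphi_{xy}\}$, which can
depend on the two letters in any way. These channels are the complements of the
classical-quantum channels of Ref.~\cite{WS12}, and they include all
generalized dephasing channels \cite{DS05} in a product basis. We say that the
environment monitors a sender's \textit{letter} if it monitors the measurement
in that sender's basis. It monitors both letters if the operators $\sigma_{xy}$
are linearly independent, which is true of almost every family $\{\sigma_{xy}\}$
once $|E|^{2}\geq|A'||B'|$. Any dephasing channel monitors Alice's letter if we
add arbitrarily weak independent dephasing on her input.
Appendix~\ref{sec:hyp} verifies these statements about sources and channels.

All three theorems below allow free forward classical communication and
sublinear shared entanglement. The first is our main result.

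\begin{theorem}
\label{thm:main}Let $\mathcal{N}$ be a dephasing channel. Suppose that Alice's
share of the source is exposed and that the environment monitors her letter (or
that both hold for Bob). Then $r^{*}=\rsep$, and a rate $r\geq0$ is achievable
if and only if there is a distribution $p(t)p(x|t)p(y|t)$ such that
\begin{equation}
\begin{aligned}
r\,H(A|B) &\leq H(X|ET),\\
r\,H(B|A) &\leq H(Y|ET),\\
r\,H(AB) &\leq H(XY|ET).
\end{aligned}
\label{eq:main}
\end{equation}
The right sides are evaluated on the state
\[
\sum_{t,x,y}p(t)\,p(x|t)\,p(y|t)\ \proj{t,x,y}_{TXY}\otimes\sigma_{xy},
\]
and four values of $t$ suffice.
\end{theorem}

Thus, for a generic source and a generic dephasing channel, the optimal rate
depends on the source only through $H(A)$, $H(B)$, and $H(AB)$. The condition
on the source is the exact one, in the following sense.

\begin{theorem}
\label{thm:dichotomy}A mixed source satisfies $r^{*}=\rsep$ on every dephasing
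channel whose environment monitors each sender's letter if and only if at least
one of its two shares is exposed.
\end{theorem}

For other channels we obtain sum-rate bounds that involve product inputs only.
It is a bound of this type that the example of CES violates.

\begin{theorem}
\label{thm:general}Suppose that Alice's share is exposed and that the
environment monitors every measurement on $A'$. (Both hold if the source and
the Choi matrix of the channel have full rank.) Then
\[
r^{*}H(AB)\leq\tfrac{1}{2}\max I(A''B'';C),
\]
where the maximum is over pure product inputs
$\phi_{A''A'}\otimes\chi_{B''B'}$ to one channel use. If $\mathcal{N}$ is also
degradable, then
\[
r^{*}H(AB)\leq Q\equiv\max I(A''B''\rangle C),
\]
with the maximum over the same inputs. If in addition $H(A|B)\leq0$ and
$H(B|A)\leq0$, then $r^{*}=\rsep=Q/H(AB)$.
\end{theorem}

These results apply even when correlated inputs would be very valuable. For
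every perfect square $d$ we exhibit a dephasing channel and a source with
$r^{*}\geq1$, for which any admixture of white noise to the source lowers
$r^{*}$ to at most $2/\log d$. We also show that an exposed source and a
monitoring environment do not by themselves guarantee separation on channels
that are not degradable.

Classical converses limit the correlation of the inputs by the maximal
correlation of the source \cite{W75,KU06}. Such a bound cannot give
Theorem~\ref{thm:main}, since the senders are able to produce strongly
correlated inputs. What they cannot do is produce them in secret. The key step
is Lemma~\ref{lem:corr}: on any number of copies of an exposed share, a bounded
observable whose correlation with the reference is $\epsilon$ has correlation
at most $\epsilon^{\gamma}$ with Bob, where $\gamma>0$ depends only on the
source. Its proof uses the Petz map \cite{P86} and the spectral approach to
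maximal correlation and $\chi^{2}$ contraction \cite{W75,TKRWV10,B13,CL19}. The
new ingredient is a comparison of one correlation operator with a fractional
power of the complementary one.

The closest earlier idea is that of Horodecki, Oppenheim, and Winter, who
conjectured that local operations can extract correlation independent of the
reference, at a positive rate, only from a set of states of measure zero
\cite{HOW09}. That conjecture concerns outputs of exponentially large
dimension, and we neither use it nor settle it. Converses that hold for generic
sources, and fail at special ones, also occur in noiseless quantum compression
\cite{KI01,KW18}. We know of no earlier exact solution for correlated quantum
sources on a class of noisy channels in which the senders interfere.

Section~\ref{sec:task} defines the task. Section~\ref{sec:ach} proves a fully
quantum sufficient condition of CES type, and Section~\ref{sec:conv} proves the
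converses. Section~\ref{sec:fail} proves Theorem~\ref{thm:dichotomy} and gives
the examples, and Section~\ref{sec:concl} lists what remains open.

\section{Information Processing Task}
\label{sec:task}

All systems are finite-dimensional and logarithms are base two. We assume that
$H(AB)>0$, since the receiver can prepare a pure source unaided. A channel is
degradable if some channel applied to its output reproduces $\mathcal{N}^{c}$.
Dephasing channels are degradable: measure $(x,y)$ and prepare $\sigma_{xy}$.

A code for $m$ source copies and $n$ channel uses has three parts. The first is
a pure state on systems $K_{1}K_{2}K_{3}$ of total dimension $D$, independent
of the source and held by Alice, Bob, and the receiver, respectively. The
second is a pair of encoding channels
\[
\mathcal{E}_{1}:A^{m}K_{1}\rightarrow A'^{n}M_{1},\qquad
\mathcal{E}_{2}:B^{m}K_{2}\rightarrow B'^{n}M_{2},
\]
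where $M_{1}$ and $M_{2}$ are classical registers of any size. The systems
$A'^{n}B'^{n}$ pass through $\mathcal{N}^{\otimes n}$, and $M=M_{1}M_{2}$
reaches the receiver without noise. The third is a decoding channel
\[
\mathcal{D}:C^{n}MK_{3}\rightarrow\hat{A}^{m}\hat{B}^{m}.
\]
If $\omega$ is the final state of $\hat{A}^{m}\hat{B}^{m}R^{m}$, then the
\textit{block error} and the \textit{per-copy error} are
\[
\left\Vert\omega-\psi^{\otimes m}\right\Vert_{1}
\qquad\text{and}\qquad
\frac{1}{m}\sum_{j=1}^{m}\left\Vert\omega_{\hat{A}_{j}\hat{B}_{j}R_{j}}-\psi\right\Vert_{1}.
\]

A rate $r$ is \textit{achievable} if there is a sequence of codes with
$n\rightarrow\infty$, $m/n\rightarrow r$, $\log D=o(n)$, and block error
tending to zero. The set of achievable rates is closed, by a diagonal argument,
and $r^{*}$ is its supremum. Our converses assume only that the per-copy error
tends to zero, so all three theorems hold under either criterion. Our codes use
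$K_{1}K_{2}K_{3}$ only as ebits between a sender and the receiver.

\section{Achievability Proof}
\label{sec:ach}

This section gives a sufficient condition that is valid for every source and
channel. As in the CES strategy, the channel inputs may depend on the source.
The senders keep everything that they do not transmit, and they afterwards
merge it to the receiver. The proof is a direct application of the state
merging theorem of Ref.~\cite{HOW07}, which we recall in
Appendix~\ref{sec:merging}.

\begin{theorem}
\label{thm:ach}Apply isometries $A^{\ell}\rightarrow A'^{k}F_{1}$ and
$B^{\ell}\rightarrow B'^{k}F_{2}$ to $\psi^{\otimes\ell}$, followed by an
isometric extension of $\mathcal{N}^{\otimes k}$. Suppose that the resulting
pure state on $F_{1}F_{2}C^{k}E^{k}R^{\ell}$ satisfies $I(R^{\ell};E^{k})=0$
and
\begin{equation}
H(F_{1}|R^{\ell}E^{k})\geq0,\qquad
H(F_{2}|R^{\ell}E^{k})\geq0,\qquad
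H(F_{1}F_{2}|R^{\ell}E^{k})\geq0.
\label{eq:ach}
\end{equation}
Then the rate $\ell/k$ is achievable.
\end{theorem}

\begin{proof}
We write $C$, $E$, and $R$ for $C^{k}$, $E^{k}$, and $R^{\ell}$.\medskip

\textbf{Encoding.} The senders apply their isometries to $N$ blocks of $\ell$
copies and use the channel $Nk$ times. This creates $N$ copies of the pure
state in the statement.\medskip

\textbf{Merging.} The senders now merge $F_{1}$ and $F_{2}$ to the receiver.
Depending on whether Bob or Alice goes first, the net ebit costs per block for
the two senders are
\[
v=\big(H(F_{1}|CF_{2}),\,H(F_{2}|C)\big)\qquad\text{or}\qquad
v'=\big(H(F_{1}|C),\,H(F_{2}|CF_{1})\big).
\]
The coordinates of each vector sum to $H(F_{1}F_{2}|C)$. Since the global state
is pure, (\ref{eq:ach}) says that $v_{1}\leq0$, $v'_{2}\leq0$, and
$H(F_{1}F_{2}|C)\leq0$. Hence some convex combination
$\lambda v+(1-\lambda)v'$ has no positive coordinate. Indeed, we can take
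$\lambda=1$ if $v_{2}\leq0$, and otherwise choose $\lambda$ to make the second
coordinate zero.

Fix $\eta>0$ and an integer $L$, and process the blocks in $L$ equal rounds. In
each round, use the first order on a fraction $\lambda$ of the blocks and the
second order on the rest. In one round a sender loses at most $\eta N/L+O(1)$
ebits net, and needs at most $(c+\eta)N/L$ ebits in hand, where
$c=\log|F_{1}F_{2}|$. An initial stock of $N[\eta+(c+\eta)/L]+O(L)$ ebits per
sender therefore suffices. All classical messages go to the receiver, so the
senders' operations combine into encoding channels of the required
form.\medskip

\textbf{Decoding.} After ideal merging, the receiver holds a purification of
$RE$ for each block. The state of $RE$ is a product. By the uniqueness of
purifications, an isometry at the receiver turns each block into
$\psi^{\otimes\ell}$ tensored with a purification of $E$.\medskip

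\textbf{Error Analysis.} There are at most $4L$ merging steps. The error of
each tends to zero as $N\rightarrow\infty$, and the errors add in trace norm.
Letting $\eta\rightarrow0$ and $L\rightarrow\infty$ slowly enough makes the
initial stock $o(N)$.
\end{proof}

\bigskip

\textbf{Product Inputs.} Let the senders prepare
$\phi_{A''A'^{k}}\otimes\chi_{B''B'^{k}}$ and keep $F_{1}=A^{\ell}A''$ and
$F_{2}=B^{\ell}B''$. Then $I(R^{\ell};E^{k})=0$, and the three quantities in
(\ref{eq:ach}) are
\[
H(A''|E^{k})-\ell H(A|B),\qquad
H(B''|E^{k})-\ell H(B|A),\qquad
H(A''B''|E^{k})-\ell H(AB).
\]
By purity, the first terms are the coherent informations in (\ref{eq:sep}). It
follows that $r^{*}\geq\rsep$ for every source and channel.

For a dephasing channel, use the inputs $\sum_{x}\sqrt{p(x|t)}\ket{x}\ket{x}$
and $\sum_{y}\sqrt{p(y|t)}\ket{y}\ket{y}$. The state of $A''B''E$ is then
$\sum_{x,y}p(x|t)p(y|t)\proj{x,y}\otimes\sigma_{xy}$, so the coherent
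informations are $H(X|E,T=t)$, $H(Y|E,T=t)$, and $H(XY|E,T=t)$. These are
nonnegative. Suppose that (\ref{eq:main}) holds, and use the input labeled $t$
on $\lceil Np(t)\rceil$ channel uses. Then (\ref{eq:sep}) holds with
$\ell=\lfloor Nr\rfloor$. Letting $N\rightarrow\infty$ shows that $r$ is
achievable and that $r\leq\rsep$. This is the direct part of
Theorem~\ref{thm:main}.

For a degradable channel, data processing gives
$H(A''|E)\geq H(A''|CB'')=-H(A''|E)$. Thus $H(A''|E)\geq0$, and likewise
$H(B''|E)\geq0$. If neither conditional entropy of the source is positive, the
first two inequalities in (\ref{eq:sep}) hold automatically, and so
$\rsep\geq Q/H(AB)$. This is the direct part of Theorem~\ref{thm:general}.

\section{Converse Proof}
\label{sec:conv}

The converse has three steps. We first prove the correlation inequality for an
exposed share. We then deduce that a code which leaks little to the environment
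has nearly independent inputs on most channel uses. Finally, we single-letterize
the entropies.

\begin{lemma}
\label{lem:corr}Suppose that Alice's share is exposed. There is a constant
$\gamma\in(0,1/2]$, depending only on the source, with the following property.
For every $m$, every pure state $\kappa_{K\bar{K}}$, and every operator $O$ on
$A^{m}K$ with $\Vert O\Vert_{\infty}\leq1$,
\begin{equation}
\left\Vert\Tr_{A^{m}KR^{m}}\left\{O\,(\psi^{\otimes m}\otimes\kappa)\right\}\right\Vert_{1}
\leq
\left\Vert\Tr_{A^{m}KB^{m}}\left\{O\,(\psi^{\otimes m}\otimes\kappa)\right\}\right\Vert_{1}^{\gamma}.
\label{eq:corr}
\end{equation}
\end{lemma}

\begin{proof}
We restrict each of $A$, $B$, $R$, $K$, and $\bar{K}$ to the support of its
marginal. This changes neither side of (\ref{eq:corr}).\medskip

\textbf{Correlation Operators.} For an invertible state $\omega$, define the
inner product
\[
\langle O,O'\rangle_{\omega}=\Tr\{\omega^{1/2}O^{\dagger}\omega^{1/2}O'\}.
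\]
Its norm satisfies
\begin{equation}
\Vert O\Vert_{\omega}\leq\Vert O\Vert_{\infty},\qquad
\Vert\omega^{1/2}O\omega^{1/2}\Vert_{1}\leq\Vert O\Vert_{\omega},\qquad
\Vert O\Vert_{\omega}^{2}\leq\Vert O\Vert_{\infty}\,\Vert\omega^{1/2}O\omega^{1/2}\Vert_{1}.
\label{eq:norms}
\end{equation}
The first and third bounds are H\"{o}lder's inequality. For the second, write
the trace norm as $\max_{U}|\langle U,O\rangle_{\omega}|$ over unitaries $U$,
and apply the Cauchy--Schwarz inequality and the first bound.

By the Schmidt decomposition,
$\ket{\psi}=\sum_{i}\sqrt{\tau_{i}}\,\ket{i}_{A}\otimes V\ket{i}_{\bar{A}}$ for
an isometry $V:\bar{A}\rightarrow BR$. Put $\tau=\sum_{i}\tau_{i}\proj{i}$, and
let $\mathcal{V}_{B}$ and $\mathcal{V}_{R}$ be the two channels induced by $V$.
Then
\[
\Tr_{AR}\{O\psi\}=\mathcal{V}_{B}(\tau^{1/2}O^{\mathsf{T}}\tau^{1/2}),\qquad
\Tr_{AB}\{O\psi\}=\mathcal{V}_{R}(\tau^{1/2}O^{\mathsf{T}}\tau^{1/2}),
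\]
so (\ref{eq:exposed}) says that $\ker\mathcal{V}_{R}\subseteq\ker\mathcal{V}_{B}$.
Define
\[
\Phi_{B}(O)=\rho_{B}^{-1/2}\,\mathcal{V}_{B}(\tau^{1/2}O\tau^{1/2})\,\rho_{B}^{-1/2},
\qquad
\mathcal{S}_{B}=\mathcal{V}_{B}^{\dagger}\circ\Phi_{B},
\]
and define $\Phi_{R}$ and $\mathcal{S}_{R}$ in the same way. All four maps are
unital and completely positive. We have
\[
\langle O',\Phi_{B}(O)\rangle_{\rho_{B}}=\langle\mathcal{V}_{B}^{\dagger}(O'),O\rangle_{\tau},
\qquad\text{and so}\qquad
\langle O,\mathcal{S}_{B}(O)\rangle_{\tau}=\Vert\Phi_{B}(O)\Vert_{\rho_{B}}^{2}.
\]
Thus $\mathcal{S}_{B}$ is a positive semidefinite operator with respect to
$\langle\cdot,\cdot\rangle_{\tau}$. Its eigenvalues are at most one, because a
unital completely positive map contracts the operator norm. The same holds for
$\mathcal{S}_{R}$, and exposure gives
\begin{equation}
\ker\mathcal{S}_{R}\subseteq\ker\mathcal{S}_{B}.
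\label{eq:ker}
\end{equation}

\textbf{Common Parts.} We claim that
\begin{equation}
\mathcal{S}_{B}(O)=O\quad\Longrightarrow\quad\mathcal{S}_{R}(O)=O.
\label{eq:fix}
\end{equation}
Informally, anything that the senders share perfectly is known to the
reference.

The fixed space of $\mathcal{S}_{B}$ is spanned by projectors. To see this, let
$O$ be a Hermitian fixed point. Kadison's inequality gives
$\mathcal{S}_{B}(O^{2})\geq O^{2}$. The two sides have the same expectation in
the invertible state $\tau$, because $\mathcal{S}_{B}$ is self-adjoint and
fixes $I$. Hence $O^{2}$ is fixed. The Hermitian fixed points are therefore
closed under $(O,O')\mapsto OO'+O'O$, and so they include every real polynomial
in $O$. In particular they include the spectral projectors of $O$. As the fixed
space is closed under adjoints, these projectors span it.

So let $P\neq0$ be a fixed projector and set $Q_{B}=\Phi_{B}(P)$. Then
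$0\leq Q_{B}\leq I$ and $V^{\dagger}Q_{B}V=P$. For $\ket{u}$ in the range of
$P$ and $\ket{v}$ in its kernel, it follows that
\[
Q_{B}V\ket{u}=V\ket{u},\qquad Q_{B}V\ket{v}=0.
\]
Moving $Q_{B}$ around the partial trace over $B$ shows that
$\mathcal{V}_{R}(\ket{u}\bra{v})=0$. By exposure,
$\mathcal{V}_{B}(\ket{u}\bra{v})=0$ as well. This has two consequences.

First, $\rho_{B}=\mathcal{V}_{B}(P\tau P)+\mathcal{V}_{B}(P^{\perp}\tau P^{\perp})$,
where $P^{\perp}=I-P$. Hence
$Q_{B}\rho_{B}=\mathcal{V}_{B}(P\tau P)=\rho_{B}Q_{B}$, and
\[
\Vert P\Vert_{\tau}^{2}=\langle P,\mathcal{S}_{B}(P)\rangle_{\tau}
=\Vert Q_{B}\Vert_{\rho_{B}}^{2}=\Tr\{Q_{B}^{2}\rho_{B}\}=\Tr\{P\tau\}.
\]
Second, the marginals of $V\ket{u}$ and $V\ket{v}$ on $R$ have orthogonal
supports. Let $Q_{R}$ project onto the span of the supports that arise from the
vectors $\ket{u}$. Then $\mathcal{V}_{R}^{\dagger}(Q_{R})=P$, and
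$\Vert Q_{R}\Vert_{\rho_{R}}^{2}\leq\Tr\{Q_{R}\rho_{R}\}=\Tr\{P\tau\}=\Vert P\Vert_{\tau}^{2}$.
Therefore
\[
\Vert P\Vert_{\tau}^{2}=\langle Q_{R},\Phi_{R}(P)\rangle_{\rho_{R}}
\leq\Vert P\Vert_{\tau}\,\Vert\Phi_{R}(P)\Vert_{\rho_{R}}.
\]
This says that $\langle P,\mathcal{S}_{R}(P)\rangle_{\tau}\geq\Vert P\Vert_{\tau}^{2}$.
Since $\mathcal{S}_{R}\leq\id$, we get $\mathcal{S}_{R}(P)=P$, which proves
(\ref{eq:fix}).\medskip

\textbf{A Fractional Power.} Split the space of operators on $\bar{A}$ into
three orthogonal parts: the kernel of $\mathcal{S}_{R}$, the fixed space of
$\mathcal{S}_{B}$, and the remainder. By (\ref{eq:ker}) and (\ref{eq:fix}),
both operators vanish on the first part and both equal the identity on the
second. Both therefore preserve the third. On it we have
$\mathcal{S}_{B}\leq\mu$ and $\mathcal{S}_{R}\geq\nu$ for some $\mu<1$ and
$\nu>0$. Choose $\theta\in(0,1]$ with $\nu^{\theta}\geq\mu$. Then
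\[
0\leq\mathcal{S}_{B}\leq\mathcal{S}_{R}^{\theta}.
\]
This inequality is preserved by tensor products:
\begin{equation}
\mathcal{S}_{B}^{\otimes m}\otimes\id\ \leq\ \big(\mathcal{S}_{R}^{\otimes m}\otimes\id\big)^{\theta},
\label{eq:tensor}
\end{equation}
with respect to the inner product of the state
$\tau^{\otimes m}\otimes\kappa_{\bar{K}}$.\medskip

\textbf{Return to the Trace Norm.} Let $\tilde{O}$ be the transpose of $O$ in
the Schmidt bases, regarded as an operator on $\bar{A}^{m}\bar{K}$. Put
$O_{B}=(\Phi_{B}^{\otimes m}\otimes\id)(\tilde{O})$ and
$\omega_{B}=\rho_{B}^{\otimes m}\otimes\kappa_{\bar{K}}$, and define $O_{R}$
and $\omega_{R}$ likewise. The operators $\tilde{O}$ and $O_{R}$ have operator
norm at most one. The two operators in (\ref{eq:corr}) are
$\omega_{B}^{1/2}O_{B}\omega_{B}^{1/2}$ and
$\omega_{R}^{1/2}O_{R}\omega_{R}^{1/2}$, and
\begin{align*}
\Vert\omega_{B}^{1/2}O_{B}\omega_{B}^{1/2}\Vert_{1}^{2}
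&\leq\Vert O_{B}\Vert_{\omega_{B}}^{2}
=\big\langle\tilde{O},(\mathcal{S}_{B}^{\otimes m}\otimes\id)\tilde{O}\big\rangle\\
&\leq\big\langle\tilde{O},(\mathcal{S}_{R}^{\otimes m}\otimes\id)^{\theta}\tilde{O}\big\rangle\\
&\leq\big\langle\tilde{O},(\mathcal{S}_{R}^{\otimes m}\otimes\id)\tilde{O}\big\rangle^{\theta}
=\Vert O_{R}\Vert_{\omega_{R}}^{2\theta}\\
&\leq\Vert\omega_{R}^{1/2}O_{R}\omega_{R}^{1/2}\Vert_{1}^{\theta}.
\end{align*}
The first and last inequalities are from (\ref{eq:norms}), and the second is
(\ref{eq:tensor}). The third is H\"{o}lder's inequality for the spectral
measure of $\mathcal{S}_{R}^{\otimes m}\otimes\id$ in the vector $\tilde{O}$,
whose total mass is at most one by (\ref{eq:norms}). The lemma follows with
$\gamma=\theta/2$.
\end{proof}

\bigskip

The next lemma holds for every multiple access channel. We condition on a few
outputs of the environment, much as in the wringing technique \cite{A82}. The
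point is that Alice could have produced these outputs herself, so that
Lemma~\ref{lem:corr} still applies after the conditioning.

\begin{lemma}
\label{lem:prod}Suppose that Alice's share is exposed and that the environment
monitors $\{\Pi_{x}\}_{x\in\mathcal{X}}$. Let $\{\Pi'_{y}\}_{y\in\mathcal{Y}}$
be any measurement on $B'$. There are a constant $c$ and a measurement on $E$
with outcomes in $\mathcal{X}$ such that the following holds. For every code
and every integer $1\leq s\leq n$, there is a set $J\subseteq\{1,\ldots,n\}$
with $|J|<s$ and
\begin{equation}
\frac{1}{n-|J|}\sum_{i\notin J}\sum_{t,x,y}p(t)\,
\big|p_{i}(x,y|t)-p_{i}(x|t)\,p_{i}(y|t)\big|
\leq c\left(\frac{I(R^{m};E^{n})+2\log D}{s}\right)^{\gamma/2}.
\label{eq:prod}
\end{equation}
Here $t$ is the value of the list $T$ of outcomes obtained by measuring $E_{j}$
for $j\in J$. Given $t$, the distribution $p_{i}(x,y|t)$ is that of the
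measurement $\{\Pi_{x}\otimes\Pi'_{y}\}$ on the inputs $A'_{i}B'_{i}$.
\end{lemma}

\begin{proof}
We may assume that $\sum_{x}G_{x}=I$ in (\ref{eq:monitor}), by replacing one
$G_{x}$ with the identity minus the others. For small enough $\delta\in(0,1]$,
the operators $\delta G_{x}+(1-\delta)I/|\mathcal{X}|$ are positive, and they
form the required measurement on $E$. Its effect on the channel input is that
of the measurement
\[
\tilde{\Pi}_{x}=\delta\Pi_{x}+(1-\delta)I/|\mathcal{X}|
\]
on $A'$ alone.

Consider the experiment in which Alice encodes and measures $\{\tilde{\Pi}_{x}\}$
on each $A'_{i}$, with outcome $Z_{i}$, while Bob does nothing. The state of
$Z^{n}R^{m}$ is the same as when the code is run and $E^{n}$ is measured. With
$\bar{K}=K_{2}K_{3}$, we obtain
\[
I(Z^{n};R^{m}\bar{K})\leq I(Z^{n};R^{m})+2\log D\leq I(R^{m};E^{n})+2\log D\equiv\Delta'.
\]
Put the positions in a uniformly random order and apply the chain rule to the
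first $s$ of them. One of the $s$ terms has expectation at most $\Delta'/s$.
Hence there is a set $J$ with $|J|<s$ such that, for $T=(Z_{j})_{j\in J}$,
\begin{equation}
\frac{1}{n-|J|}\sum_{i\notin J}I(Z_{i};R^{m}\bar{K}|T)\leq\frac{\Delta'}{s}.
\label{eq:wring}
\end{equation}

Fix $i\notin J$. Pulling the measurements back through the encoders gives
measurements $\{\Lambda_{t,x}\}$ on $A^{m}K_{1}$ and $\{\Lambda'_{y}\}$ on
$B^{m}K_{2}$ whose joint distribution is $p(t)p_{i}(x,y|t)$. Put
$\Lambda_{t}=\sum_{x}\Lambda_{t,x}$. Now fix $x$ and $y$, let $e_{t}=\pm1$ be
the sign of $p_{i}(x,y|t)-p_{i}(x|t)p_{i}(y|t)$, and define
\[
O=\sum_{t}e_{t}\big(\Lambda_{t,x}-p_{i}(x|t)\Lambda_{t}\big).
\]
Each summand lies between $-\Lambda_{t}$ and $\Lambda_{t}$, so
$\Vert O\Vert_{\infty}\leq1$. We apply Lemma~\ref{lem:corr} to $O$, with
$K=K_{1}$.

The expectation of $O\otimes\Lambda'_{y}$ equals
$\sum_{t}p(t)\,|p_{i}(x,y|t)-p_{i}(x|t)p_{i}(y|t)|$, and it is at most the left
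side of (\ref{eq:corr}). For the right side, note that the event
$\{T=t,Z_{i}=x\}$ has the measurement operator
$\tilde{\Lambda}_{t,x}=\delta\Lambda_{t,x}+(1-\delta)\Lambda_{t}/|\mathcal{X}|$.
Thus
\[
\tilde{\Lambda}_{t,x}-\Pr\{Z_{i}=x|t\}\,\Lambda_{t}
=\delta\big(\Lambda_{t,x}-p_{i}(x|t)\Lambda_{t}\big).
\]
Write $\omega^{t}$ for the state of $Z_{i}R^{m}\bar{K}$ given $T=t$. By the
triangle inequality, the trace norm on the right of (\ref{eq:corr}) is at most
\[
\frac{1}{\delta}\sum_{t}p(t)\left\Vert\omega^{t}_{Z_{i}R^{m}\bar{K}}
-\omega^{t}_{Z_{i}}\otimes\omega^{t}_{R^{m}\bar{K}}\right\Vert_{1}
\leq\frac{1}{\delta}\sqrt{2\ln2\ I(Z_{i};R^{m}\bar{K}|T)},
\]
where we used Pinsker's inequality and the concavity of the square root. Sum
over $x$ and $y$, average over $i\notin J$, and use (\ref{eq:wring}) with the
concavity of $z\mapsto z^{\gamma/2}$. This gives (\ref{eq:prod}) with
$c=|\mathcal{X}||\mathcal{Y}|(2\ln2/\delta^{2})^{\gamma/2}$.
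\end{proof}

\bigskip

\begin{proof}[Proof of the converses in Theorems~\ref{thm:main} and~\ref{thm:general}]
Take a sequence of codes with $m/n\rightarrow r$, $\log D=o(n)$, and vanishing
per-copy error. We may assume that each value of $M_{1}$ or $M_{2}$ corresponds
to a single Kraus operator, since the senders can append the Kraus index to
their messages. Given $M$, the state of $R^{m}C^{n}E^{n}K_{3}$ is then
pure.\medskip

\textbf{Leakage.} Put $\Delta=I(R^{m};E^{n}M)$. Purity, data processing, and the
independence of the systems $R_{j}$ give
\[
2mH(R)-\Delta=I(R^{m};C^{n}K_{3}M)\geq\sum_{j=1}^{m}I(R_{j};\hat{A}_{j}\hat{B}_{j})
=2mH(R)-o(n).
\]
The last step is the continuity of mutual information in fixed dimension. Hence
$\Delta=o(n)$.

Also by purity,
$mH(AB)-\Delta=H(R^{m}|E^{n}M)=H(C^{n}K_{3}|M)-H(E^{n}|M)$. Writing
$I_{c}=H(C^{n}|M)-H(E^{n}|M)$, we get
\begin{equation}
mH(AB)\leq I_{c}+o(n).
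\label{eq:sum}
\end{equation}
Local instruments cannot increase the average entropy of entanglement of a pure
state, by concavity of the entropy of the side that is not acted upon. Applied
to the cut between Bob and everything else, this gives
$H(B'^{n}|M)\leq mH(B)+\log D$, and similarly for Alice. Together with
(\ref{eq:sum}), we obtain
\begin{equation}
mH(A|B)\leq I_{c}-H(B'^{n}|M)+o(n),\qquad
mH(B|A)\leq I_{c}-H(A'^{n}|M)+o(n).
\label{eq:ind}
\end{equation}

Since $I(R^{m};E^{n})+2\log D=o(n)$, we can choose $s=o(n)$ in
Lemma~\ref{lem:prod} so that the right side of (\ref{eq:prod}) tends to zero.
We use the resulting $J$ and $T$ below.\medskip

\textbf{Dephasing Channels.} Consider any input state to $n$ uses of a
dephasing channel. Let $X^{n}Y^{n}$ be distributed according to its diagonal,
with $E^{n}$ in the state $\bigotimes_{i}\sigma_{x_{i}y_{i}}$ given
$(x^{n},y^{n})$. This is consistent with the true marginal of $E^{n}$.

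Dephasing the receiver's copy of $x^{n}$ cannot decrease $H(C^{n})$, and it has
the same effect as dephasing Alice's input. Given $x^{n}$, the Araki--Lieb
inequality bounds the entropy of $C^{n}$ by that of $E^{n}$ plus that of
$C^{n}E^{n}$. The latter is the entropy of Bob's conditional input state. Hence
\[
H(C^{n})\leq H(X^{n})+H(E^{n}|X^{n})+H(B'^{n}|X^{n})\leq H(X^{n}E^{n})+H(B'^{n}).
\]
The same holds with the senders exchanged. Dephasing both letters gives
\begin{equation}
H(C^{n})-H(E^{n})\leq H(X^{n}Y^{n}|E^{n}).
\label{eq:pinch}
\end{equation}
Apply these bounds for each value of $M$, substitute them into (\ref{eq:sum})
and (\ref{eq:ind}), and remove the conditioning on $M$ by strong subadditivity.
For instance,
\[
mH(A|B)\leq H(X^{n}|E^{n})+o(n)
\leq\sum_{i=1}^{n}H(X_{i}|E^{n})+o(n)
\leq\sum_{i\notin J}H(X_{i}|E_{i}T)+o(n).
\]
The last step holds because $|J|=o(n)$ and $T$ is obtained by measuring the
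systems $E_{j}$ with $j\in J$. In the same way,
\[
mH(B|A)\leq\sum_{i\notin J}H(Y_{i}|E_{i}T)+o(n),\qquad
mH(AB)\leq\sum_{i\notin J}H(X_{i}Y_{i}|E_{i}T)+o(n).
\]

Here we use Lemma~\ref{lem:prod} with the two basis measurements. Given $T=t$,
the state of $X_{i}Y_{i}E_{i}$ is
$\sum_{x,y}p_{i}(x,y|t)\proj{x,y}\otimes\sigma_{xy}$. Its three conditional
entropies are bounded and uniformly continuous functions of $p_{i}(x,y|t)$. By
(\ref{eq:prod}), replacing every $p_{i}(x,y|t)$ with $p_{i}(x|t)p_{i}(y|t)$
changes each sum by $o(n)$. So (\ref{eq:main}) holds up to $o(1)$, with $(i,t)$
as the time-sharing variable.

The possible right sides of (\ref{eq:main}) form the convex hull of a compact
subset of $\mathbb{R}^{3}$. This hull is compact, so we can pass to the limit.
By Carath\'{e}odory's theorem, four values of $t$ suffice. This proves
Theorem~\ref{thm:main}.\medskip

\textbf{General Channels.} Now use Lemma~\ref{lem:prod} with informationally
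complete measurements on $A'$ and $B'$. Let $\omega^{i,t}$ be the state of
$A'_{i}B'_{i}$ given $T=t$. The product of the two measurements is
informationally complete. So (\ref{eq:prod}) implies that the trace distance
between $\omega^{i,t}$ and the product of its marginals tends to zero, on
average over $i\notin J$ and $t$. For every continuous function $f$ of a
single-use input state, it follows that
\begin{equation}
\sum_{i\notin J}\sum_{t}p(t)f(\omega^{i,t})\leq n\max_{\alpha,\beta}f(\alpha_{A'}\otimes\beta_{B'})+o(n).
\label{eq:f}
\end{equation}

The Araki--Lieb inequality gives $I_{c}\leq H(C^{n}E^{n}|M)$. Adding $I_{c}$ to
both sides,
\[
2I_{c}\leq H(C^{n}|M)+H(C^{n}|E^{n}M)\leq H(C^{n})+H(C^{n}|E^{n})
\leq\sum_{i\notin J}\big[H(C_{i}|T)+H(C_{i}|E_{i}T)\big]+o(n).
\]
In the last step we used $|J|=o(n)$ and $H(T)\leq|J|\log|\mathcal{X}|$. For a
purified input, $H(C)+H(C|E)=I(A''B'';C)$. Thus (\ref{eq:sum}) and
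(\ref{eq:f}) give the first bound of Theorem~\ref{thm:general}.\medskip

\textbf{Degradable Channels.} Let $C\rightarrow\hat{E}W$ be an isometric
extension of the degrading channel, so that $H(C)-H(E)=H(W|\hat{E})$ for every
input. Measuring $\hat{E}_{j}$ has the same effect on the inputs as measuring
$E_{j}$, so we may obtain $T$ from the systems $\hat{E}_{j}$ with $j\in J$. By
strong subadditivity and data processing,
\[
I_{c}=H(W^{n}|\hat{E}^{n}M)\leq\sum_{i=1}^{n}H(W_{i}|\hat{E}^{n})
\leq\sum_{i\notin J}H(W_{i}|\hat{E}_{i}T)+o(n).
\]
By (\ref{eq:f}) with $f=H(C)-H(E)$, the right side is at most $nQ+o(n)$. With
(\ref{eq:sum}), this completes the proof of Theorem~\ref{thm:general}.
\end{proof}

\section{When Separation Fails}
\label{sec:fail}

This section shows that no hypothesis of Theorem~\ref{thm:main} can simply be
dropped. We use one bound repeatedly. For every dephasing channel, the third
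inequality in (\ref{eq:sep}), together with (\ref{eq:pinch}) and subadditivity,
gives
\begin{equation}
\rsep\,H(AB)\leq\max_{p(x)p(y)}H(XY|E).
\label{eq:sepsum}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
If a share is exposed, Theorem~\ref{thm:main} applies. Suppose that neither is.
We construct a channel on which correlated inputs beat separation.\medskip

\textbf{Correlated Bits.} Since Alice's share is not exposed, there are
Hermitian operators $a$ on $A$ and $b'$ on $B$ with $\Tr_{AB}\{a\psi\}=0$ and
$\Tr\{(a\otimes b')\rho\}\neq0$. Likewise, there are Hermitian $b$ on $B$ and
$a'$ on $A$ with $\Tr_{AB}\{b\psi\}=0$ and $\Tr\{(a'\otimes b)\rho\}\neq0$. On
two source copies, let Alice measure $(I\pm a\otimes a')/2$ and let Bob measure
$(I\pm b'\otimes b)/2$, with the operators scaled to have norm at most one.

The outcomes $X$ and $Y$ are uniform bits. Each of them, taken alone, is
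independent of $R^{2}$. Their correlation is the product of the two nonzero
traces above. By changing the sign and scale of $a$, we can make
$q=\Pr\{X\neq Y\}$ larger than $1/2$ and as close to $1/2$ as we wish. With $h$
the binary entropy, we can thus arrange that
\[
g\equiv h(q)+q/2>5/4.
\]

\textbf{The Channel.} Define a dephasing channel $\mathcal{N}_{0}$ with binary
inputs and a classical environment $E_{0}$. A fair coin selects one sender, and
the environment receives that sender's bit. With probability $1/2$ it is also
told which sender was selected. This environment monitors each letter. For any
input distribution,
\[
H(XY|E_{0})=H(XY)-\tfrac{1}{4}H(X)-\tfrac{1}{4}H(Y)+\tfrac{1}{2}\Pr\{X\neq Y\}
-\tfrac{1}{2}\,h\!\left(\frac{\Pr\{X=1\}+\Pr\{Y=1\}}{2}\right).
\]
For the correlated bits above, this equals $g$. For independent bits with
$\Pr\{X=1\}=(1+u)/2$ and $\Pr\{Y=1\}=(1+v)/2$, the concavity of $h$ and the
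bound $h((1+u)/2)\leq1-u^{2}/2$ give
\[
H(XY|E_{0})\leq\frac{H(X)+H(Y)}{2}+\frac{1-uv}{4}
\leq\frac{5}{4}-\frac{u^{2}+uv+v^{2}}{4}\leq\frac{5}{4}.
\]

Give sender $j$ a further, independent dephasing wire of $2w_{j}$ qubits, whose
environment learns the whole letter with probability $1/2$ and nothing
otherwise. The conditional entropy of this letter given its environment is at
most $w_{j}$, with equality for a uniform letter. Let $\mathcal{N}$ be the
tensor product of $\mathcal{N}_{0}$ and the two wires. It is a dephasing
channel, and its environment monitors each sender's whole letter. With
$w=w_{1}+w_{2}$, subadditivity and (\ref{eq:sepsum}) give
\begin{equation}
\rsep\,H(AB)\leq w+5/4.
\label{eq:gadget}
\end{equation}

\textbf{The Code.} Apply Theorem~\ref{thm:ach} with $r=\ell/k\geq2$. For each
use of $\mathcal{N}_{0}$, the senders perform the measurements above coherently
on two source copies. They transmit the outcomes and keep copies of them. On
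the wires they send halves of locally prepared maximally entangled states. They
keep the other $\ell-2k$ source copies untouched.

The environment state of $\mathcal{N}_{0}$ is a sum of a term that depends only
on $x$ and a term that depends only on $y$. Each bit is independent of the
reference, so $I(R^{\ell};E^{k})=0$. The input to $\mathcal{N}_{0}$ is
diagonal, so (\ref{eq:pinch}) is an equality for it. Divided by $k$, the three
quantities in (\ref{eq:ach}) are therefore
\begin{equation}
w_{1}+c_{1}-rH(A|B),\qquad w_{2}+c_{2}-rH(B|A),\qquad w+g-rH(AB),
\label{eq:three}
\end{equation}
where $c_{1}$ and $c_{2}$ do not depend on $w_{1}$, $w_{2}$, or $r$.

The source is not a product state, so $I(A;B)$, $H(A)$, and $H(B)$ are all
positive. Together with $H(AB)>0$, this gives
\[
\max\{H(A|B),0\}+\max\{H(B|A),0\}<H(AB).
\]
Choose positive rationals $\lambda_{1}$ and $\lambda_{2}$ that sum to one, with
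$\lambda_{1}H(AB)>H(A|B)$ and $\lambda_{2}H(AB)>H(B|A)$. Take integers
$w_{j}=\lambda_{j}w$ and a rational $r$ with $w+5/4<rH(AB)<w+g$. For large $w$
we have $r\geq2$, and all three quantities in (\ref{eq:three}) are positive.
Then $r$ is achievable, and $r>\rsep$ by (\ref{eq:gadget}).
\end{proof}

\bigskip

\textbf{Discontinuity in the Channel.} Let $\mathcal{N}_{d,\eta}$ be the
dephasing channel with two alphabets of size $d$ and the following classical
environment. If $x\neq y$, it learns $(x,y)$. If $x=y$, it learns $(x,y)$ with
probability $\eta$ and otherwise receives a blank symbol. For $\eta>0$ the
states $\sigma_{xy}$ are linearly independent. For independent inputs, put
$s_{x}=\Pr\{X=x\}\Pr\{Y=x\}$. Then $\sum_{x}\sqrt{s_{x}}\leq1$, and
$\sqrt{s}\log(1/s)\leq2$ on $(0,1]$. Hence
\begin{equation}
H(XY|E)=(1-\eta)\Pr\{X=Y\}\,H(X|X=Y)\leq(1-\eta)\sum_{x}s_{x}\log\frac{1}{s_{x}}\leq2(1-\eta).
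\label{eq:coll}
\end{equation}
Take the separable source $\frac{1}{d}\sum_{u}\proj{u,u}$, which has
$H(AB)=\log d$. At $\eta=0$, sending the source directly into the channel works
perfectly, as in the example of CES. So $r^{*}\geq1$, whereas
$\rsep\leq2/\log d$ by (\ref{eq:sepsum}). For every $\eta>0$,
Theorem~\ref{thm:main} gives $r^{*}\leq2/\log d$.\bigskip

\textbf{Discontinuity in the Source.} Fix the channel $\mathcal{N}_{d,1/2}$,
with $d$ a perfect square. Let the source consist of a maximally entangled
state of Schmidt rank $d$, together with an independent maximally mixed system
of dimension $\sqrt{d}$ held by Alice. Then $H(AB)=\frac{1}{2}\log d$. Let each
sender coherently copy the basis value of the entangled system into the channel
input. The letters are equal, uniform, and independent of $R$, and
$H(X|E)=\frac{1}{2}\log d$. The quantities in (\ref{eq:ach}) are $0$,
$\frac{1}{2}\log d$, and $0$, so $r^{*}\geq1$.

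Now mix the source with any positive amount of white noise. It then has full
rank, and its entropy is still at least $\frac{1}{2}\log d$.
Theorem~\ref{thm:main} and (\ref{eq:coll}) give $r^{*}\leq2/\log d$.\bigskip

\textbf{Failure outside the Dephasing Class.} Let $d$ be an odd prime, and
apply the unitary $U\ket{x,y}=\ket{x+y,x-y}$ over $\mathbb{F}_{d}$. The second
output goes to the environment. The first goes to the receiver through an
erasure channel with erasure probability $\epsilon\in(0,1/6)$. When an erasure
occurs the environment holds both outputs, so it monitors every measurement.
Take again the separable source $\frac{1}{d}\sum_{u}\proj{u,u}$. We claim that
\[
\rsep\leq2/3<1-2\epsilon\leq r^{*}.
\]
In particular, the sum-rate bound $Q$ of Theorem~\ref{thm:general} fails for
this channel, which is therefore not degradable.

For the upper bound we may remove the erasures, by data processing. Consider a
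product input to $k$ uses and put $I_{c}=H(C^{k})-H(E^{k})$. If one sender's
state is fixed, the channel from the other sender to $E^{k}$ is unital. So
$H(E^{k})$ is at least each of $H(A'^{k})$ and $H(B'^{k})$. This gives
$I_{c}\leq H(A'^{k})+H(B'^{k})\leq2H(E^{k})$. Also $I_{c}\leq k\log d-H(E^{k})$.
Hence $I_{c}\leq\frac{2}{3}k\log d$, and $\rsep\leq2/3$.

For the lower bound, both senders use the same CSS code \cite{CS96,S96}. Fix a
small $\eta>0$. Choose subspaces
$\mathcal{K}\subset\mathcal{L}\subset\mathbb{F}_{d}^{n}$ uniformly at random,
with $\dim\mathcal{K}=n-\dim\mathcal{L}=\lceil(\epsilon+\eta)n\rceil$. Identify
source strings linearly with the cosets in $\mathcal{L}/\mathcal{K}$, and let
$\ket{\overline{u}}$ be the uniform superposition over the coset $u$. This code
corrects a set of erasures if no nonzero vector of $\mathcal{L}$ or
$\mathcal{K}^{\perp}$ is supported on it. For a set of size at most
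$(\epsilon+\eta/2)n$, a union bound shows that this fails with probability at
most $2d^{-\eta n/2}$. So some such codes correct the erasures with probability
tending to one.

The map $(z,z')\mapsto(z+z',z-z')$ is a bijection of
$\mathcal{K}\times\mathcal{K}$, and so
\[
U^{\otimes n}\ket{\overline{u}}\ket{\overline{u}}=\ket{\overline{2u}}\ket{\overline{0}}.
\]
The receiver corrects the erasures and maps $\ket{\overline{2u}}$ coherently to
$\ket{u,u}$. The rate tends to $1-2\epsilon-2\eta$, which proves the claim. The
gain here does not come from correlated letters, which Lemma~\ref{lem:prod}
excludes. It comes from the use of one linear code by both senders, an idea due
to K\"{o}rner and Marton \cite{KM79} and applied to channels by Nazer and
Gastpar \cite{NG07}.

\section{Conclusion}
\label{sec:concl}

With free forward classical communication and sublinear shared entanglement, we
have solved the fully quantum source-channel problem for dephasing channels,
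whenever one sender's share is exposed and that sender's letter is monitored.
The answer is separation. The CES strategy does have a quantum analogue,
Theorem~\ref{thm:ach}. On dephasing channels that monitor each letter, however,
it can beat separation only for sources with neither share exposed, and every
such source is entangled and rank-deficient.

We have not determined the optimal rate for an arbitrary channel. The following
questions remain open.
\begin{enumerate}
\item Under the hypotheses of Theorem~\ref{thm:general}, is separation optimal
on every degradable channel, whatever the conditional entropies of the source?
Our converse controls only the sum-rate inequality there.
\item Can a source of full rank beat separation on a channel whose environment
monitors every measurement? Our last example uses a source with a common part.
\item What is the optimal rate without the classical side channel? Our
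converses still apply, but our codes do not.
\item Does Theorem~\ref{thm:main} survive a sublinear amount of communication
between the senders, and does it have a strong converse?
\end{enumerate}

\appendix

\section{State Merging}
\label{sec:merging}

We use standard entropy inequalities, and Pinsker's inequality in the form
$\Vert\omega_{FG}-\omega_{F}\otimes\omega_{G}\Vert_{1}^{2}\leq2\ln2\ I(F;G)$;
see Ref.~\cite{W13}. The only coding theorem that we quote is the following.

\begin{lemma}[State Merging \cite{HOW07}]
Let $\Psi_{FGR'}$ be a pure state, with $F$ held by a sender and $G$ by a
receiver, and let $\eta>0$. For all large $N$ there is a protocol on
$\Psi^{\otimes N}$, using local operations and classical communication from the
sender to the receiver, with these properties. It starts with at most
$N(\max\{H(F|G),0\}+\eta)$ shared ebits. The number of ebits that it starts
with, minus the number that it returns, is at most $N(H(F|G)+\eta)$. Its output
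is within trace distance $o(1)$, as $N\rightarrow\infty$, of the tensor product
of the returned ebits with $\Psi^{\otimes N}$, where $F^{N}$ is now held by the
receiver.
\end{lemma}

\section{Exposed Sources and Monitoring Environments}
\label{sec:hyp}

The Schmidt decomposition of $\psi$ between $AB$ and $R$ shows that
$\Tr_{AB}\{O\psi\}=0$ if and only if $\bra{v}O\otimes I\ket{v'}=0$ for all
$\ket{v}$ and $\ket{v'}$ in the support of $\rho_{AB}$. If $\rho_{AB}$ has full
rank, this forces $O=0$, and (\ref{eq:exposed}) holds. Suppose instead that
$\rho_{AB}=\sum_{z}p(z)\proj{\alpha_{z}}\otimes\proj{\beta_{z}}$ with all
$p(z)>0$. Each $\ket{\alpha_{z}}\ket{\beta_{z}}$ lies in the support, so
$\bra{\alpha_{z}}O\ket{\alpha_{z}}=0$ for every $z$. Then
\[
\Tr_{AR}\{O\psi\}=\sum_{z}p(z)\bra{\alpha_{z}}O\ket{\alpha_{z}}\ \proj{\beta_{z}}=0,
\]
and (\ref{eq:exposed}) holds again.

For a dephasing channel and the basis measurement, (\ref{eq:monitor}) reads
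$\Tr\{G_{x}\sigma_{x'y}\}=\delta_{x,x'}$ for all $x$, $x'$, and $y$. These
linear equations have a Hermitian solution if the $\sigma_{xy}$ are linearly
independent. They also have one if the environment receives, in a separate
register, a copy of $x$ with probability $\epsilon>0$ and a blank otherwise. In
that case we take $G_{x}=\proj{x}/\epsilon$ on that register.

For a general channel with Kraus operators $\{N_{j}\}$, the range of
$(\mathcal{N}^{c})^{\dagger}$ is the span of the operators
$N_{i}^{\dagger}N_{j}$. If the Choi matrix has full rank, the $N_{j}$ span all
linear maps from $A'B'$ to $C$. The range then contains every operator, and the
environment monitors every measurement.

Erasure channels whose erasure probability depends on both inputs give
degradable examples for Theorem~\ref{thm:general}. Let $\Lambda$ be an operator
on $A'B'$ with $0<\Lambda\leq I/2$, and put
\[
\mathcal{N}(\omega)=\sqrt{I-\Lambda}\,\omega\sqrt{I-\Lambda}\ \oplus\ \Tr\{\Lambda\omega\},
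\qquad
\mathcal{N}^{c}(\omega)=\sqrt{\Lambda}\,\omega\sqrt{\Lambda}\ \oplus\ \Tr\{(I-\Lambda)\omega\}.
\]
The complement is injective, so the environment monitors every measurement. The
receiver can reproduce it by applying the filter
$\Lambda^{1/2}(I-\Lambda)^{-1/2}$ to an unerased output and declaring an
erasure when the filter fails.

\end{document}
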